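\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{On the Atoms of the Measure at an Extended Weak Minimum in Problems with State Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an optimal control problem with $C^2$ dynamics, free endpoints and a scalar state constraint. The reference trajectory has one boundary subarc, along which the constraint is of first order, the control constraints are inactive, and the control is merely measurable. A.~Dmitruk and I.~Samylovskiy left open whether the measure (the state constraint multiplier) can have atoms at an extended weak minimum. We determine which atoms it can have. If the control is scalar, or if the strengthened Legendre condition holds on the subarc, then summable masses $\nu(a)$ at points $a$ can occur if and only if, for some $c>0$, the intervals $|t-a|<c\,\nu(a)$ have bounded overlap. Every atomic measure of this kind is the entire multiplier of an extended weak minimizer in a problem with polynomial data and scalar control. Without the Legendre condition, the intervals $|t-a|<c\,\nu(a)^2$ have bounded overlap, and the exponent $2$ cannot be decreased. In both cases, the possible sets of atoms are exactly the finite unions of discrete sets.
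\end{abstract}

\section{Introduction}

Since the work of A.Ya.~Dubovitskii and A.A.~Milyutin \cite{DM}, the multiplier of a state constraint has been understood as a non-negative measure carried by the contact set. An atom of this measure is a jump of the adjoint variable, so in order to solve the optimality system one has to know where atoms can appear.

For a constraint of first order and a trajectory satisfying the maximum principle, the matter is well understood. There are no atoms at junction points where the trajectory meets the boundary with nonzero speed \cite{M77,HSV,AKP}. Under suitable regularity assumptions, the distribution function of the measure is H\"older continuous \cite{AK}, and under strong convexity or the strengthened Legendre condition it is Lipschitz continuous \cite{Hager,GK}. Infinite sequences of atoms are known from constraints of third order \cite{Robbins}.

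A.~Dmitruk and I.~Samylovskiy \cite{DS} studied the \emph{extended weak minimum}, which allows uniformly small variations of the control together with small changes of time, and which does not imply the maximum principle. They took a trajectory with one boundary subarc and assumed the control to be Lipschitz continuous on it. Developing the approach of R.V.~Gamkrelidze \cite{Pont}, they obtained a measure consisting of a bounded density and at most two atoms, located at the junction points \cite[Theorem 9.1]{DS}. They excluded these atoms in a special case, exhibited a stationary process that has them, and left the general question open (see \cite[Sec.~10]{DS} and the clarification in \cite{Reply}). One may then ask whether atoms occur at an actual minimum, and what replaces the bound of two atoms if no continuity of the control is assumed.

In this paper, we answer both questions. Surround each atom $a$ of mass $\nu(a)$ by the interval of radius $c\,\nu(a)$. For a scalar control, or under the strengthened Legendre condition, we show that the possible atomic parts of the measure are exactly those for which these intervals have bounded overlap for some $c>0$ (Theorem~\ref{main}). The main step is the construction of polynomial problems that realize all such measures. For instance, a first order constraint can have a purely atomic multiplier whose atoms accumulate at every point of a Cantor set of positive length.

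If the Legendre condition degenerates, the radius must be replaced by $c\,\nu(a)^2$, and this exponent is sharp (Theorems~\ref{sets} and~\ref{sharp}). It follows that the atoms always form a finite union of discrete sets, and so are never dense in an interval. In the last sections, we bound the number of these sets for analytic data under the Legendre condition, and carry the quadratic restriction over to arbitrary contact sets.

\section{Problem Statement}

We work with the problem of \cite{DS}, posed on a fixed interval $[0,T]$:
\[
\textbf{Problem A:}\quad
\begin{cases}
\dot z=f(z,x,u),\qquad J(z(0),z(T),x(0),x(T))\to\min,\\
\dot x=g(z,x,u),\qquad \varphi(u(t))\le0,\qquad x(t)\ge0 .
\end{cases}
\]
The states $z\in\R^n$, $x\in\R$ are absolutely continuous functions of time, and the control $u\in\R^m$ is bounded and measurable. The data are defined on the whole space, with $f,g$ of class $C^2$ and $J,\varphi$ of class $C^1$. A process $w=(z,x,u)$ satisfying the equations and the constraints is \emph{admissible}.

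Our examples have no control constraints, and their cost includes an integral $\int_0^TL\,dt$. As usual, the integral stands for $z_0(T)-z_0(0)$, where $z_0$ is an additional coordinate with $\dot z_0=L$.

\section{The Reference Process and the Type of Minimum}

Fix $0<t_1<t_2<T$ and put $\Delta_1=[0,t_1]$, $\Delta_2=[t_1,t_2]$, $\Delta_3=[t_2,T]$.

\begin{definition}
An admissible process $w^0=(z^0,x^0,u^0)$ is \emph{regular} if
\begin{enumerate}[(i)]
\item $x^0=0$ on $\Delta_2$ and $x^0>0$ elsewhere, $u^0$ is continuous on $\Delta_1$ and $\Delta_3$, and $\dot x^0(t_1-0)<0<\dot x^0(t_2+0)$;
\item for almost all $t\in\Delta_2$, the point $w^0(t)$ lies in a fixed compact set on which $\varphi<0$ and $g_u\ne0$.
\end{enumerate}
\end{definition}

This is the situation of \cite[Sec.~3]{DS} without the Lipschitz continuity of $u^0$ on $\Delta_2$. The type of minimum is also taken from that paper.

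\begin{definition}
The process $w^0$ provides an \emph{extended weak minimum} if there is $\e>0$ with the following property: $J(w)\ge J(w^0)$ whenever $w$ is admissible and, for some Lipschitz mapping $\sigma$ of $[0,T]$ onto itself,
\begin{equation}\label{near}
|\sigma(t)-t|<\e,\qquad |\dot\sigma(t)-1|<\e,\qquad |w(t)-w^0(\sigma(t))|<\e\quad\text{a.e.}
\end{equation}
If this is required only for $\sigma(t)\equiv t$, we speak of a \emph{weak minimum}.
\end{definition}

For regular processes, we will prove the restrictions on the atoms assuming only a weak minimum, whereas the minima we construct will be extended weak ones.

\section{The Measure of a Regular Process}\label{sec:measure}

Let a regular process $w^0$ provide a weak minimum. Choose $r\in(0,\e)$ so small that $\varphi<0$ on the closed ball of radius $r$ about $u^0(t)$ for almost all $t\in\Delta_2$. Then $w^0$ provides a strong minimum in the problem with the control set
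\[
U(t)=\{u:\ \varphi(u)\le0,\ |u-u^0(t)|\le r\}.
\]
Put $H=\psi_zf+\psi_xg$ and apply the maximum principle for problems with a state constraint and a measurable control set \cite[Theorem 9.3.1]{Vinter}. It gives a number $\alpha_0\ge0$, a finite measure $\mu\ge0$ concentrated on $\Delta_2$, a Lipschitz function $\psi_z$ and a function $\psi_x$ of bounded variation, not all zero, such that along $w^0$
\begin{gather}
d\psi_z=-H_z\,dt,\qquad d\psi_x=-H_x\,dt-d\mu,\label{adj}\\
\begin{aligned}
(\psi_z,\psi_x)(0)&=\alpha_0\,(J_{z(0)},J_{x(0)}),\\
(\psi_z,\psi_x)(T)&=-\alpha_0\,(J_{z(T)},J_{x(T)}),
\end{aligned}\label{trans}\\
u^0(t)\ \text{maximizes } H \text{ over } U(t)\ \text{ for almost all } t.\label{max}
\end{gather}
In particular,
\begin{equation}\label{stat}
H_u=\psi_zf_u+\psi_xg_u=0\quad\text{a.e. on }\Delta_2 .
\end{equation}

\begin{lemma}\label{unique}
For a given $\alpha_0$, relations \eqref{adj}, \eqref{trans}, \eqref{stat} have at most one solution with $\mu$ concentrated on $\Delta_2$.
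\end{lemma}

\begin{proof}
On $[0,t_1)$ and $(t_2,T]$, the pair $(\psi_z,\psi_x)$ solves a linear system with the Cauchy data \eqref{trans}. On $\Delta_2$ we have $\psi_x=-\psi_zf_ug_u^*/|g_u|^2$ almost everywhere. Hence $\psi_z$ solves there a linear system with bounded coefficients and a known value at $t_1$. This determines $\psi_x$ almost everywhere, and then \eqref{adj} determines $\mu$.
\end{proof}

Consequently, $\alpha_0>0$, and we set $\alpha_0=1$. The resulting $\mu$ will be called \emph{the measure of the process}. The adjoint variable of a cost coordinate $z_0$ equals $-1$.

We will use the strengthened Legendre condition in the following form: there is $\varkappa>0$ such that, for almost all $t\in\Delta_2$,
\begin{equation}\label{L}
\langle H_{uu}\bar u,\bar u\rangle\le-\varkappa|\bar u|^2\quad\text{whenever}\quad g_u\bar u=0.\tag{L}
\end{equation}
For $m=1$, condition \eqref{L} holds automatically, since $g_u\ne0$.

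\section{Restrictions on the Atoms}

We write $\mu(a)$ for the mass of a point $a$.

\begin{definition}
Let $p>0$. A finite measure $\mu\ge0$ is \emph{$p$-sparse} if there exist $c>0$ and an integer $N$ such that no point belongs to more than $N$ of the intervals
\[
I_a=\bigl(a-c\,\mu(a)^p,\ a+c\,\mu(a)^p\bigr),
\]
where $a$ runs over the atoms of $\mu$.
\end{definition}

The first step is to compare the optimality conditions at two instants, as is done in the regularity theory for the maximum principle \cite{Hager,AK}. Since \eqref{max} is only a local condition, this is possible only when the control takes close values at the two instants.

\begin{lemma}\label{branches}
Let a regular process provide a weak minimum. Put $p=1$ if \eqref{L} holds, and $p=2$ otherwise. Then there are a constant $C_0$ and a set $E=E_1\cup\dots\cup E_K$ of full measure in $(t_1,t_2)$ such that
\begin{equation}\label{piece}
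\mu([s,t])^p\le C_0\,(t-s)\quad\text{whenever } s<t \text{ lie in the same } E_i .
\end{equation}
\end{lemma}

\begin{proof}
Let $E$ consist of the points of $(t_1,t_2)$ that are not atoms and at which all the conditions stated above for almost all $t$ hold. Write
\[
u_t=u^0(t),\qquad g_t(u)=g(z^0(t),0,u),\qquad h_t(u)=\psi_z(t)f(z^0(t),0,u)+\psi_x(t)g_t(u).
\]
Then $g_t(u_t)=0$ and $h_t'(u_t)=0$ for $t\in E$. Take $\delta\in(0,r/2]$ and divide $E$ into finitely many parts, on each of which the oscillations of $u^0$ and $\psi_x$ are at most $\delta$. Let $s,t$ lie in one part, and put $\eta=\psi_x(t)-\psi_x(s)$. The constants $C$ below do not depend on $s,t,\delta$.

Since $z^0$ and $\psi_z$ are Lipschitz, on a fixed large ball in $\R^m$ we have
\begin{equation}\label{diff}
h_t-h_s=\eta\,g_t+R,\qquad \|R\|_{C^1}\le C|t-s| .
\end{equation}
By \eqref{adj}, the measure of the segment between $s$ and $t$ is at most $|\eta|+C|t-s|$. So it suffices to show that $|\eta|^p\le C|t-s|$.

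\emph{The case $p=2$.} We have $|g_t(u_s)|=|g_t(u_s)-g_s(u_s)|\le C|t-s|$. Hence, by \eqref{diff} and by \eqref{max} at the instant $t$,
\begin{equation}\label{values}
h_s(u_s)\le h_t(u_t)+C|t-s|.
\end{equation}
Let $|\bar u|\le r/2$. Condition \eqref{max} at the instant $s$, together with \eqref{diff} and Taylor's formula, gives
\begin{equation}\label{taylor}
\begin{aligned}
h_s(u_s)&\ge h_s(u_t+\bar u)\\
&\ge h_t(u_t)-\eta\,g_t(u_t)-\eta\,g_t'(u_t)\bar u-C|\bar u|^2-C|t-s|.
\end{aligned}
\end{equation}
Since $g_t(u_t)=0$, it follows that
\begin{equation}\label{key}
-\eta\,g_t'(u_t)\bar u\le C|\bar u|^2+C|t-s|.
\end{equation}
Take $\bar u=-\theta\eta\,g_t'(u_t)^*$, where the constant $\theta>0$ is so small that $C\theta\le1/2$ and $|\bar u|\le r/2$. As $|g_t'(u_t)|$ is bounded away from zero, we get $\eta^2\le C|t-s|$.

\emph{The case $p=1$.} Consider the matrix
\[
\mathcal M_t=\begin{pmatrix}h_t''(u_t)&g_t'(u_t)^*\\ g_t'(u_t)&0\end{pmatrix}.
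\]
A matrix of this form that satisfies \eqref{L} and has a nonzero border is invertible. Our uniform bounds confine $\mathcal M_t$ to a compact set of such matrices, so $\|\mathcal M_t^{-1}\|\le C$. Put $d=u_t-u_s$. By \eqref{diff},
\begin{align*}
0&=h_t'(u_t)-h_s'(u_s)=h_t'(u_t)-h_t'(u_s)+\eta\,g_t'(u_s)+O(|t-s|),\\
0&=g_t(u_t)-g_s(u_s)=g_t(u_t)-g_t(u_s)+O(|t-s|).
\end{align*}
The second derivatives of $f,g$ are uniformly continuous on bounded sets, and $|d|,|\eta|\le\delta$. Therefore
\[
|\mathcal M_t(d,\eta)|\le\beta(\delta)|d|+C|t-s|,\qquad\text{where }\beta(\delta)\to0\text{ as }\delta\to0.
\]
For small $\delta$, this yields $|d|+|\eta|\le C|t-s|$.
\end{proof}

\begin{lemma}\label{overlap}
Let $E=E_1\cup\dots\cup E_K$ be dense in an open set $G\subset\R$, and let \eqref{piece} hold. Then, for $c=1/C_0$, no point belongs to more than $2K-2$ intervals $I_a$ with $a\in G$. If $p=1$, the nonatomic part of $\mu$ has on $G$ a density not exceeding $KC_0$.
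\end{lemma}

\begin{proof}
Suppose that a point $t$ belongs to the intervals of $K$ atoms $a_1<\dots<a_K$ in $G$, where $t\le a_1$. Then $a_j-a_1<c\,\mu(a_j)^p$ for all $j$. Choose points
\[
s_0<a_1<s_1<a_2<\dots<a_K<s_K
\]
of $E$, with $s_0$ so close to $a_1$ and $s_j$ so close to $a_j$ that $s_j-s_0<c\,\mu(a_j)^p$ for $j\ge1$. Two of these $K+1$ points, say $s_i<s_j$, lie in the same part. Then
\[
\mu(a_j)^p\le\mu([s_i,s_j])^p\le C_0(s_j-s_0)<\mu(a_j)^p,
\]
which is impossible. The atoms to the left of $t$ are treated symmetrically. This proves the first assertion.

Let $p=1$, and let $F$ be the distribution function of $\mu$. Its restriction to $E_i$ extends to a $C_0$-Lipschitz function $F_i$ on $\R$. At each continuity point $t\in G$, the value $F(t)$ equals one of the $F_i(t)$. For an open interval $I\subset G$, the nonatomic mass of $I$ equals the Lebesgue measure of $F(I)$. Hence it is at most $\sum_i|F_i(I)|\le KC_0|I|$.
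\end{proof}

The junction points contribute at most two more intervals. Thus, under the assumptions of Lemma~\ref{branches}, the measure $\mu$ is $p$-sparse. We will also need a classical fact about intervals.

\begin{lemma}\label{color}
If no point belongs to more than $N$ members of a countable family of bounded open intervals, then the family splits into $N$ subfamilies, each consisting of pairwise disjoint intervals.
\end{lemma}

\begin{proof}
For a finite family, color the intervals in the order of their left endpoints. Each interval meets at most $N-1$ earlier ones, so $N$ colors suffice. The countable case follows by a diagonal argument.
\end{proof}

\section{A Polynomial Problem with Prescribed Atoms}\label{sec:example}

Let $\nu$ be a $1$-sparse purely atomic measure on $\Delta_2$, with constants $c$ and $N$. Put $\nu_1=\nu(t_1)$ and $\nu_2=\nu(t_2)$. At most $2N$ intervals $I_a$ contain $t_1$ or $t_2$. So, after decreasing $c$, we may assume that $I_a\subset(t_1,t_2)$ for every interior atom $a$. By Lemma~\ref{color}, the interior atoms split into sets $D_1,\dots,D_N$ such that the intervals $I_a$, $a\in D_k$, are disjoint for each $k$.

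For scalar arguments, define a variant of Bolza's nonconvex integrand:
\[
W(y,v)=(1-v^2)^2(y^2+v^2).
\]
Let $b(v)$ be a polynomial that has the same value and derivative as $\nu_1v$ at $v=-1$, as the zero function at $v=0$, and as $-\nu_2v$ at $v=1$. This term will produce the two junction atoms, and is modeled on the stationary example in \cite[Sec.~10.2]{DS}.

Take states $y_0=x,\ y_1,\dots,y_N$ and controls $v_0,\dots,v_N$, and consider the problem
\begin{equation}\label{P}
\begin{cases}
\displaystyle J=\nu_1x(0)+\nu_2x(T)+\int_0^TL\,dt\to\min,\qquad \dot y_k=v_k,\qquad x\ge0,\\[8pt]
\displaystyle L=M\sum_{k=0}^NW(y_k,v_k)+\frac1c\sum_{k=1}^N\bigl(y_kv_kv_0+v_k^2\,x\bigr)+b(v_0),
\end{cases}
\end{equation}
where $M$ is a large constant. Put $l_a=c\,\nu(a)/2$, so that $I_a=(a-2l_a,a+2l_a)$. The reference process is
\[
x^0(t)=\operatorname{dist}(t,\Delta_2),\qquad
y_k^0(t)=\sum_{a\in D_k}\max\{l_a-|t-a|,\,0\}\quad(k\ge1),\qquad v^0=\dot y^0 .
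\]
For $k\ge1$ and $a\in D_k$, the control $v_k^0$ takes the values $0,\,1,\,-1,\,0$ on the four successive quarters of $I_a$. Outside these intervals it vanishes almost everywhere. The process is regular, both sums in $L$ vanish along it, and its cost is zero.

\begin{lemma}\label{minimum}
If $M$ exceeds a constant depending only on $T,N,c,b$, then the reference process provides an extended weak minimum in problem \eqref{P} with $\e=1/3$.
\end{lemma}

\begin{proof}
Let an admissible process satisfy \eqref{near} with $\e=1/3$. Then $\sigma$ is an increasing bi-Lipschitz mapping, and the preimages of two intervals of equal length differ in length by a factor of at most $2$. Put
\[
\hat v_k=v_k^0\circ\sigma\in\{-1,0,1\},\qquad e_k=v_k-\hat v_k,\qquad
\gamma=\sum_{k=0}^N\int_0^T\bigl(e_k^2+(1-\hat v_k^2)\,y_k^2\bigr)\,dt .
\]
We have $|e_k|<1/3$ and $|y_k|\le T+1$. The constants $C$ below depend only on $T,N,c,b$. We estimate the three parts of the cost in turn.

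\emph{The first sum.} If $\hat v_k=0$, then $W(y_k,v_k)\ge(8/9)^2(y_k^2+e_k^2)$. If $\hat v_k=\pm1$, then $|v_k|\ge2/3$ and $W(y_k,v_k)\ge e_k^2(1+|v_k|)^2v_k^2\ge e_k^2$. Hence
\begin{equation}\label{e1}
\sum_{k=0}^N\int_0^TW(y_k,v_k)\,dt\ge\gamma/2 .
\end{equation}

\emph{The junction terms.} On the preimages of $\Delta_1,\Delta_2,\Delta_3$ under $\sigma$, the function $b(v_0)$ differs by at most $Ce_0^2$ from $\nu_1\dot x$, $0$, $-\nu_2\dot x$, respectively. Since $x\ge0$, we get
\begin{equation}\label{e2}
\begin{aligned}
\nu_1x(0)+\nu_2x(T)&+\int_0^Tb(v_0)\,dt\\
&\ge\nu_1x(\sigma^{-1}(t_1))+\nu_2x(\sigma^{-1}(t_2))-C\gamma\ \ge\ -C\gamma .
\end{aligned}
\end{equation}

\emph{The second sum.} Fix $k\ge1$ and put $Q=y_kv_kv_0+v_k^2x$ and $S=\{t:\hat v_k(t)\ne0\}$. Outside $S$,
\[
Q=y_ke_kv_0+e_k^2x\ge-C(y_k^2+e_k^2).
\]
On $S$ we have $\hat v_0=0$. So there $\dot x=e_0$, the integrand of $\gamma$ contains $x^2$, and
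\begin{align*}
Q&=\hat v_ky_k\dot x+x+y_ke_ke_0+(2\hat v_ke_k+e_k^2)x\\
&\ge\hat v_ky_k\dot x+x-C(e_k^2+e_0^2+x^2).
\end{align*}
Therefore
\begin{equation}\label{e3}
\int_0^TQ\,dt\ge\int_S(\hat v_ky_k\dot x+x)\,dt-C\gamma .
\end{equation}

We now replace $\hat v_ky_k$ by a function that jumps only downwards. For $a\in D_k$, let $s_i=\sigma^{-1}(a+il_a)$, $i=-2,\dots,2$. Up to a null set, $S$ is the union of the intervals $(s_{-1},s_1)$ over $a\in D_k$. Define
\[
\chi(t)=t-s_{-1}\ \text{ on }(s_{-1},s_0),\qquad \chi(t)=t-s_1\ \text{ on }(s_0,s_1).
\]
On each of these two intervals, $\chi\dot x+x$ is the derivative of $\chi x$. Hence
\begin{equation}\label{e4}
\int_{s_{-1}}^{s_1}(\chi\dot x+x)\,dt=(s_1-s_{-1})\,x(s_0)\ge0 .
\end{equation}
The error of the replacement is controlled by the two outer quarters, where $\hat v_k=0$ and so $y_k^2$ enters $\gamma$. Indeed, integration of $\dot y_k=\hat v_k+e_k$ gives
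\[
\hat v_k(t)y_k(t)-\chi(t)=
\begin{cases}
\ \ y_k(s)+\int_s^te_k, & t\in(s_{-1},s_0),\ \ s\in(s_{-2},s_{-1}),\\[3pt]
-y_k(s)+\int_t^se_k, & t\in(s_0,s_1),\ \ s\in(s_1,s_2).
\end{cases}
\]
Square these equalities, average over $s$ and integrate over $t$. Since the ratio of the lengths of the intervals is at most $2$, we obtain
\[
\int_{s_{-1}}^{s_1}(\hat v_ky_k-\chi)^2\,dt\le\int_{s_{-2}}^{s_2}\bigl(4(1-\hat v_k^2)\,y_k^2+2T^2e_k^2\bigr)\,dt .
\]
The intervals $(s_{-2},s_2)=\sigma^{-1}(I_a)$, $a\in D_k$, are disjoint. So summation gives $\int_S(\hat v_ky_k-\chi)^2dt\le C\gamma$. Also, $\int_S\dot x^2\,dt\le\gamma$. From \eqref{e3}, \eqref{e4} and the Cauchy--Schwarz inequality, it follows that $\int_0^TQ\,dt\ge-C\gamma$.

Together with \eqref{e1} and \eqref{e2}, this gives $J\ge(M/2-C)\gamma$, which is non-negative for large $M$.
\end{proof}

\begin{lemma}\label{itsmeasure}
The measure of the reference process is $\nu$. For large $M$, the matrix $H_{vv}$ along this process does not exceed minus the identity.
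\end{lemma}

\begin{proof}
By Lemma~\ref{minimum}, the conditions of Sec.~\ref{sec:measure} hold. There are no control constraints, so $H_v=0$ almost everywhere on $[0,T]$. Along the process, the non-negative function $W$ vanishes, and hence so does its gradient. Thus
\[
\psi_x=L_{v_0}=b'(v_0^0)+\frac1c\sum_{k=1}^Ny_k^0v_k^0,\qquad
-H_x=L_x=\frac1c\sum_{k=1}^N(v_k^0)^2 .
\]
The function $b'(v_0^0)$ equals $\nu_1$, $0$, $-\nu_2$ on $\Delta_1,\Delta_2,\Delta_3$. The function $y_k^0v_k^0$ is a sum of teeth, one for each $a\in D_k$. Such a tooth is supported on $[a-l_a,a+l_a]$, has slope $1$ there, and jumps by $-2l_a$ at $a$. The sum converges in variation, so
\[
d(y_k^0v_k^0)=(v_k^0)^2\,dt-c\sum_{a\in D_k}\nu(a)\,\delta_a .
\]
By \eqref{adj}, $d\mu=L_x\,dt-d\psi_x=d\nu$.

Finally, $W_{vv}(0,0)=2$ and $W_{vv}(y,\pm1)=8(1+y^2)$. The second derivatives of the remaining terms of $L$ are bounded independently of $M$. This proves the last assertion.
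\end{proof}

It remains to make the control scalar. By Hermite interpolation, choose a polynomial curve $\Gamma=(\Gamma_0,\dots,\Gamma_N):\R\to\R^{N+1}$ such that the points $\Gamma(i)$, $i=1,\dots,3^{N+1}$, run over the set $\{-1,0,1\}^{N+1}$, and $\Gamma_0'(i)=1$ for all these $i$. Substitute $v=\Gamma(u)$ in \eqref{P}, and let $u^0(t)$ be the index $i$ for which $\Gamma(i)=v^0(t)$.

The new process is regular, since $g_u=1$ along it. A uniformly small variation of $u$ gives a uniformly small variation of $v$, so the process still provides an extended weak minimum. The previous multipliers satisfy \eqref{adj}, \eqref{trans} and $H_u=H_v\Gamma'=0$. By Lemma~\ref{unique}, the measure is again $\nu$. Moreover, $H_{uu}=\langle H_{vv}\Gamma',\Gamma'\rangle\le-1$.

\section{The Final Result}

The last two sections combine into the following criterion.

\begin{theorem}\label{main}
Let $\nu\ge0$ be a finite purely atomic measure on $\Delta_2$. The following statements are equivalent.
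\begin{enumerate}[(a)]
\item In some problem A, there is a regular process that provides a weak minimum, satisfies \eqref{L}, and has a measure with atomic part $\nu$.
\item The measure $\nu$ is $1$-sparse, i.e., for some $c>0$ the intervals $|t-a|<c\,\nu(a)$ have bounded overlap.
\item In some problem A with polynomial data and scalar control, there is a regular process that provides an extended weak minimum, satisfies $H_{uu}\le-1$, and has the measure $\nu$.
\end{enumerate}
In the situation of (a), the nonatomic part of the measure has a bounded density.
\end{theorem}

\begin{proof}
Lemmas~\ref{branches} and~\ref{overlap} give the implication (a)$\Rightarrow$(b) and the last assertion. The implication (b)$\Rightarrow$(c) is proved in Sec.~\ref{sec:example}, and (c)$\Rightarrow$(a) is immediate.
\end{proof}

The location of the atoms can be described without condition \eqref{L}. We call a set \emph{discrete} if all its points are isolated in it; it need not be closed.

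\begin{theorem}\label{sets}
The measure of every regular process providing a weak minimum in problem A is $2$-sparse. A set $A\subset\Delta_2$ is the set of atoms of such a measure, in some problem A, if and only if it is a finite union of discrete sets. The same holds for the extended weak minimum. In particular, the set of atoms is nowhere dense.
\end{theorem}

\begin{proof}
The first assertion follows from Lemmas~\ref{branches} and~\ref{overlap}, since a $1$-sparse measure is also $2$-sparse. The centers of disjoint open intervals form a discrete set, so Lemma~\ref{color} gives the necessity. A discrete subset of the line is nowhere dense, and so is a finite union of such sets.

Conversely, let $A$ be the disjoint union of discrete sets $D_1,\dots,D_N$. Then $A$ is countable. Choose summable masses $\nu(a)>0$ such that $2\nu(a)\le\operatorname{dist}(a,D_k\setminus\{a\})$ for $a\in D_k$. This measure is $1$-sparse with $c=1$, and Theorem~\ref{main} applies.
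\end{proof}

\begin{remark}
For $\nu=\nu_1\delta_{t_1}+\nu_2\delta_{t_2}$, the constructed control is constant on each $\Delta_i$, so all the assumptions of \cite{DS} are met. Thus, in the class considered there, an extended weak minimum can have junction atoms of any prescribed sizes.
\end{remark}

\begin{remark}
Problem \eqref{P} depends on $\nu$ only through $N,c,\nu_1,\nu_2$. For example, consider the single problem
\[
\int_0^T\Bigl(M\,W(x,\dot x)+M\,W(y,\dot y)+2\,(y\dot y\dot x+\dot y^2x)\Bigr)dt\to\min,\qquad x\ge0,
\]
with large $M$. For every Cantor set in $\Delta_2$, it has an extended weak minimizer whose measure sits at the midpoints of the gaps, with masses equal to the lengths of the gaps.

The criterion also gives sharp thresholds. Under \eqref{L}, summable masses $j^{-\beta}$ at the points $t_1+1/j$ (for all large $j$) are possible exactly when $\beta\ge2$, because these points are about $j^{-2}$ apart.
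\end{remark}

\begin{remark}
The minimum in \eqref{P} need not be strict. It becomes strict with respect to $y$ if we admit $C^\infty$ data. Add a state $\theta$ with $\dot\theta=1$ and the cost $\theta(0)^2+\int\phi(\theta,y)\,dt$, where a smooth $\phi\ge0$ vanishes exactly on the graph of $y^0$. The gradients of the new terms vanish along the process, so the measure does not change.
\end{remark}

\begin{remark}
In Theorem~\ref{sets}, minimality cannot be replaced by stationarity. Let $\mu\ge0$ be any finite measure on $\Delta_2$. Take $\nu_1=\mu(\Delta_2)$, $\nu_2=0$, and consider the cost
\[
\nu_1x(0)+\int_0^T\bigl(\xi v(1-v^2)^2+b(v)\bigr)\,dt,\qquad \dot x=v,
\]
with controls $v,\xi$. The regular process $x^0=\operatorname{dist}(t,\Delta_2)$, $\xi^0=\mu((t,T])$ satisfies \eqref{adj}, \eqref{trans}, $H_v=H_\xi=0$ and $H=0$ with $\psi_x=\xi^0$ and this $\mu$.
\end{remark}

\section{An Example Where the Legendre Condition Fails}

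We now show that, already for two controls, condition \eqref{L} cannot be removed from Theorem~\ref{main}, and the exponent in Theorem~\ref{sets} cannot be decreased.

\begin{theorem}\label{sharp}
There is a problem A with $C^\infty$ data and $m=2$, and a regular process providing an extended weak minimum in it, whose measure is not $p$-sparse for any $p<2$.
\end{theorem}

\begin{proof}
Let $T=4$, $\Delta_2=[1,3]$, $s_j=8^{-j}$ for $j\ge0$, and $q_j=\sqrt{s_j}/j$ for $j\ge1$. We will obtain the measure $\sum_{j\ge1}q_j\delta_{2+s_j}$. For $p<2$ we have $q_j^p/s_j\to\infty$. So, whatever $c>0$ is taken, infinitely many of its intervals $I_a$ contain the point $t=2$.

\emph{Step 1. A degenerate convex function.} Let $\tau(\xi)=\xi e^{-1/|\xi|}$, $\tau(0)=0$. This is an odd increasing $C^\infty$ bijection of $\R$, convex on $(0,\infty)$. Let $\omega$ be its inverse. The derivative $\omega'$ is even, locally integrable, and decreasing on $(0,\infty)$, whereas
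\[
s\,\omega'(s)=\frac{\omega(s)^2}{1+\omega(s)}
\]
increases there. Also, $\omega(s)\sim1/\ln(1/s)$ as $s\to0+$. Put
\begin{gather*}
\ell(y,\xi)=\int_0^\xi\tau(\zeta)\,d\zeta-y\xi,\qquad V(y)=\ell(y,\omega(y)),\\
D(y,\xi)=\ell(y,\xi)-V(y)=\int_y^{\tau(\xi)}(s-y)\,\omega'(s)\,ds\ \ge0 .
\end{gather*}
Let $I$ be the segment between $y$ and $\tau(\xi)\ne y$, and let $R=\max_I|s|$. Then $D\ge\frac12|I|^2\omega'(R)$. On the other hand, $\omega'(s)\le R\,\omega'(R)/|s|$ on $I$, and $\int_I|s|^{-1/2}ds\le4|I|R^{-1/2}$. Hence
\begin{equation}\label{breg}
\Bigl(\int_I\sqrt{\omega'(s)}\,ds\Bigr)^2\le32\,D(y,\xi).
\end{equation}

\emph{Step 2. Two staircases.} Let $F(s)$ be the sum of the $q_j$ with $s_j<s$. On $(s_{j+1},s_j)$ it equals $F_j=\sum_{i>j}q_i$. We define two functions $B^{\rm ev}$ and $B^{\rm od}$, using even and odd $j\ge0$, respectively.

Each of them vanishes for $s\le0$, equals $F_j$ on $[s_{j+1}/2,\,2s_j]$ for $j$ of its parity, and is constant for $s\ge1/16$. On the remaining intervals $[s_{j+1}/4,\,s_{j+1}/2]$, it rises from $F_{j+2}$ to $F_j$ along a rescaled copy of one fixed smooth step. Since $F_j-F_{j+2}\le2q_{j+1}$, both functions satisfy
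\[
|B^{(k)}(s)|\le C_k\,\frac{s^{1/2-k}}{\ln(1/s)},\qquad 0<s\le1/16,\quad k\ge1 .
\]
In particular, $|B'|\le C\sqrt{\omega'}$ and $B'\in L^2(\R)$. With \eqref{breg}, this gives, for all $y,\xi,\theta$,
\begin{equation}\label{Best}
|B(\tau(\xi))-B(y)|^2\le C\,D(y,\xi),\qquad \int_\R|B(s)-B(s-\theta)|^2ds\le C\theta^2 .
\end{equation}
For small $\xi>0$ we have $|\tau^{(k)}(\xi)|\le C_k\tau(\xi)\xi^{-2k}$. So the $k$-th derivative of $B\circ\tau$ is $O(\tau(\xi)^{1/2}\xi^{-2k})$ and tends to zero as $\xi\to0+$. Thus $B\circ\tau\in C^\infty(\R)$.

\emph{Step 3. The problem.} Introduce five modes by the table
\[
\begin{array}{c|ccccc}
i&1&2&3&4&5\\\hline
k_i&-1&0&0&0&1\\
d_i&1&1&0&0&0\\
B_i&0&0&B^{\rm od}&B^{\rm ev}&B^{\rm ev}
\end{array}
\]
The states are $x,y$, the controls are $u,\xi$, and the equations are $\dot x=g(u)$, $\dot y=1$. For $|u-i|\le1/3$, set
\[
g=k_i+u-i,\qquad L=M\bigl((u-i)^2+\ell(y,\xi)+2d_i\,y\bigr)-B_i(\tau(\xi))\,g ,
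\]
and extend $g,L$ to $C^\infty$ functions by cutoffs in $u$. Let $P\in C^\infty(\R)$ coincide for $|y|\ge1$ with a fixed primitive of $V$. The cost is
\[
J=\int_0^4L\,dt+M\bigl(y(0)^2+P(y(0))-P(y(4))\bigr)+F_0\,x(4).
\]

The reference process has $x^0=\operatorname{dist}(t,\Delta_2)$, $y^0=t-2$ and $\xi^0=\omega(t-2)$. The control $u^0$ equals $1$ on $(0,1)$, $2$ on $(1,2)$, and $5$ on $(3,4)$. On $(2+s_{j+1},2+s_j)$ it equals $3$ for odd $j$ and $4$ for even $j$. This process is regular.

\emph{Step 4. Minimality.} Take an admissible process satisfying \eqref{near}, where $\e\le1/3$ and $\e\le\omega(1)-\omega(1/16)$. Put
\[
i=u^0\circ\sigma,\qquad e=u-i,\qquad \hat t=\sigma^{-1}(2),\qquad \theta=y(\hat t).
\]
Since $d_i=1$ exactly for $t<\hat t$, and $\dot y=1$, the cost takes the form
\[
J=M\gamma+F_0\,x(4)-\int_0^4B_i(\tau(\xi))\,\dot x\,dt,\qquad
\gamma=\theta^2+\int_0^4\bigl(e^2+D(y,\xi)\bigr)\,dt .
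\]
In particular, the cost of the reference process is zero. Let $\chi(t)=F(\sigma(t)-2)$. Integration by parts gives
\[
F_0\,x(4)-\int_0^4\chi\,\dot x\,dt=\sum_{j\ge1}q_j\,x\bigl(\sigma^{-1}(2+s_j)\bigr)\ge0 .
\]
The ratio $(t-\hat t)/(\sigma(t)-2)$ lies between $3/4$ and $3/2$. By the choice of the intervals on which the staircases are constant,
\[
\chi(t)=B_{i(t)}(t-\hat t)=B_{i(t)}(y(t)-\theta)\quad\text{a.e.}
\]
So \eqref{Best} gives $\int_0^4(B_i(\tau(\xi))-\chi)^2dt\le C\gamma$.

The difference $B_i(\tau(\xi))-\chi$ vanishes in mode $1$. It also vanishes in mode $5$, where $\tau(\xi)\ge1/16$ by the choice of $\e$. In the other modes, $\dot x=e$. By the Cauchy--Schwarz inequality, $J\ge(M-C)\gamma$ with $C$ independent of $M$. Thus, for large $M$, we have an extended weak minimum.

Finally, the condition $H_u=0$ gives $\psi_x=-F(t-2)$ almost everywhere, and $H_x=0$. By \eqref{adj}, the measure is $\sum q_j\delta_{2+s_j}$.
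\end{proof}

\section{On the Dimension of the State in Analytic Problems}

Problem \eqref{P} has $n=N+1$, counting the cost coordinate. Let us show that, for analytic data, linear growth of $n$ with $N$ cannot be avoided. Denote by $A_0$ the set of atoms in $(t_1,t_2)$, and by $A_{k+1}$ the set of points of $A_k$ that are not isolated in $A_k$.

\begin{prop}
Let $f,g$ be real analytic, and let a regular process provide a weak minimum and satisfy \eqref{L}. Then $A_{2n+1}=\emptyset$. Hence $A_0$ is the union of the $2n+1$ discrete sets $A_k\setminus A_{k+1}$, $0\le k\le 2n$.
\end{prop}

\begin{proof}
Put $\pi(t)=(z^0(t),\psi_z(t))$ and fix $t_*\in(t_1,t_2)$. We use the set $E$ and the matrices $\mathcal M_t$ from Lemma~\ref{branches}. Every limit point of $(u^0(t),\psi_x(t))$ as $t\to t_*$ in $E$ solves the system $H_u=0$, $g=0$ with the parameter $\pi(t_*)$. The Jacobian there is a limit of matrices $\mathcal M_t$, and so it is invertible. Thus the compact set of limit points is finite.

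By the implicit function theorem, there are finitely many functions $\Psi_i$, holomorphic near $\pi(t_*)$ in $\mathbb C^{2n}$, such that $\psi_x(t)$ is one of the values $\Psi_i(\pi(t))$ for $t\in E\setminus\{t_*\}$ near $t_*$. Passing to one-sided limits, we see that every atom $a$ near $t_*$ has the mass
\[
\mu(a)=(\Psi_i-\Psi_j)(\pi(a))\quad\text{for some } i,j.
\]

We construct germs $X_k$ of complex analytic sets at $\pi(t_*)$ such that $\dim X_k\le2n-k$ and $\pi(a)\in X_k$ for all $a\in A_k$ near $t_*$. Let $X_0=\mathbb C^{2n}$. Let $X_{k+1}$ be the union of the germs $Y\cap\{\Psi_i=\Psi_j\}$, where $Y$ is an irreducible component of $X_k$ and $\Psi_i\not\equiv\Psi_j$ on $Y$. This lowers the dimension by at least one.

Take representatives in a neighborhood where all the finitely many identities between these germs hold. If $a\in A_{k+1}$ is close to $t_*$, there are distinct points $a_l\to a$ in $A_k$. Passing to a subsequence, we may assume that they correspond to the same $Y,i,j$. Since $\mu(a_l)>0$, we have $\Psi_i\not\equiv\Psi_j$ on $Y$. Since $\mu(a_l)\to0$, we have $\pi(a)\in Y\cap\{\Psi_i=\Psi_j\}\subset X_{k+1}$.

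The germ $X_{2n+1}$ is empty, so $t_*\notin A_{2n+1}$.
\end{proof}

For every $N$, there is a countable compact set $A_0\subset(t_1,t_2)$ with $A_{N-1}\ne\emptyset$ and $A_N=\emptyset$. Our construction realizes it with $n=N+1$, while any analytic realization satisfying \eqref{L} needs $n\ge(N-1)/2$.

\section{Generalization to an Arbitrary Contact Set}

At an extended weak minimum, the quadratic restriction does not depend on the presence of a boundary subarc. Consider
\[
\textbf{Problem C:}\quad \dot y=f(y,u),\quad \varphi(u)\le0,\quad \Phi(y)\ge0,\quad J(y(0),y(T))\to\min,
\]
where $f$ and the scalar function $\Phi$ are of class $C^2$, and $J,\varphi$ are of class $C^1$. Let $(y^0,u^0)$ provide an extended weak minimum.

Following the change of time of Dubovitskii and Milyutin, pass to the system
\[
\frac{dy}{ds}=\rho f(y,u),\qquad \frac{dt}{ds}=\rho,\qquad t(0)=0,\quad t(T)=T,
\]
with the controls $u\in U(s)$ and $|\rho-1|\le r$. Taking for $\sigma$ the inverse of $t(\cdot)$, we see that, for small $r$, the reference process with $\rho=1$ provides a strong minimum in the new problem.

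The Pontryagin function of this problem is $\rho(H+\psi_t)$, where $H=\psi f$ and $\psi_t$ is constant. Its maximum in $\rho$ is attained at an interior point, so $H=-\psi_t$. Thus, the maximum principle gives a nontrivial collection of multipliers, with $\mu\ge0$ concentrated on the contact set $\{t:\Phi(y^0(t))=0\}$, that satisfies \eqref{max} and
\begin{equation}\label{adjC}
d\psi=-H_y\,dt-\Phi'(y^0)\,d\mu,\qquad H=\mathrm{const}\ \text{ a.e.}
\end{equation}

\begin{theorem}
Suppose that, for almost all $t$ in a neighborhood of the contact set, $(y^0(t),u^0(t))$ lies in a fixed compact set on which $\varphi<0$ and $\Phi'f_u\ne0$. Then every measure $\mu\ge0$ on the contact set that satisfies \eqref{max} and \eqref{adjC} is $2$-sparse. Hence its atoms form a finite union of discrete sets.
\end{theorem}

\begin{proof}
Let $G$ be the interior of this neighborhood in $(0,T)$. Decreasing $r$ if necessary, repeat the case $p=2$ of Lemma~\ref{branches} on $G$ with
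\[
h_t(u)=\psi(t)f(y^0(t),u),\qquad g_t(u)=\Phi'(y^0(t))f(y^0(t),u),\qquad \eta=-\int_s^td\mu .
\]
This time, divide $E$ into finitely many parts so that, on each of them, the oscillation of $u^0$ is at most $r/2$ and $g_t(u_t)$ does not change sign.

The adjoint equation gives \eqref{diff}, and \eqref{values} holds because $H$ is constant. The number $\eta$ changes sign when $s$ and $t$ are interchanged, so we may assume that $\eta\,g_t(u_t)\le0$. Then \eqref{taylor} again implies \eqref{key}, whence $\eta^2\le C|t-s|$. It remains to apply Lemmas~\ref{overlap} and~\ref{color}; the points $0$ and $T$ add at most two intervals.
\end{proof}

\section{Conclusions}

We have found what remains of the description of the measure in \cite{DS} when the control on a regular boundary subarc is only measurable. Stationarity alone allows any measure. A weak or extended weak minimum allows, as sets of atoms, exactly the finite unions of discrete sets. For a scalar control, or under the strengthened Legendre condition, the admissible masses are described completely by the bounded overlap of the intervals of radius $c\,\nu(a)$, and all of them occur in polynomial problems. Without that condition, we have found the sharp exponent in the radius, but we do not claim that every $2$-sparse measure occurs. The exact description of the masses in this degenerate case remains open.

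\begin{thebibliography}{99}

\bibitem{DM} Dubovitskii, A.Ya., Milyutin, A.A.: Extremum problems in the presence of restrictions. USSR Comput. Math. Math. Phys. 5(3), 1--80 (1965)

\bibitem{M77} Maurer, H.: On optimal control problems with bounded state variables and control appearing linearly. SIAM J. Control Optim. 15(3), 345--362 (1977)

\bibitem{HSV} Hartl, R.F., Sethi, S.P., Vickson, R.G.: A survey of the maximum principles for optimal control problems with state constraints. SIAM Review 37(2), 181--218 (1995)

\bibitem{AKP} Arutyunov, A.V., Karamzin, D.Yu., Pereira, F.L.: Conditions for the absence of jumps of the solution to the adjoint system of the maximum principle for optimal control problems with state constraints. Proc. Steklov Inst. Math. 292(Suppl.~1), 27--35 (2016)

\bibitem{AK} Arutyunov, A.V., Karamzin, D.Yu.: On some continuity properties of the measure Lagrange multiplier from the maximum principle for state constrained problems. SIAM J. Control Optim. 53(4), 2514--2540 (2015)

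\bibitem{Hager} Hager, W.W.: Lipschitz continuity for constrained processes. SIAM J. Control Optim. 17(3), 321--338 (1979)

\bibitem{GK} Gorbacheva, A.V., Karamzin, D.Yu.: Lipschitz continuity of the measure Lagrange multiplier from the maximum principle for optimal control problems with state constraints of equality and inequality type. Tambov Univ. Reports, Ser. Natural and Technical Sciences 22(3), 508--516 (2017)

\bibitem{Robbins} Robbins, H.: Junction phenomena for optimal control with state-variable inequality constraints of third order. J. Optim. Theory Appl. 31, 85--99 (1980)

\bibitem{DS} Dmitruk, A., Samylovskiy, I.: On the relation between two approaches to necessary optimality conditions in problems with state constraints. J. Optim. Theory Appl. 173, 391--420 (2017); arXiv:1705.03930

\bibitem{Pont} Pontryagin, L.S., Boltyanskii, V.G., Gamkrelidze, R.V., Mishchenko, E.F.: The Mathematical Theory of Optimal Processes. Wiley, New York (1962)

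\bibitem{Reply} Dmitruk, A., Samylovskiy, I.: Reply to comments on our paper ``On the relation between two approaches to necessary optimality conditions in problems with state constraints''. arXiv:1905.08553 (2019)

\bibitem{Vinter} Vinter, R.: Optimal Control. Birkh\"auser, Boston (2000)

\end{thebibliography}
\end{document}
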